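\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\theoremstyle{definition}
\newtheorem{thm}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\qth}{q_{th}}

\begin{document}
\title{Keep It or Move On: A One-Step Proof of the Calibrated
Outage Formula in ML-based Resource Allocation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A user scans wireless resources and takes the first one whose predicted
outage risk does not exceed a threshold. Raina, Simmons, Simmons, Yacoub and
Duong determined the outage probability (OP) of this system for a perfectly
calibrated predictor. Their proof treats one resource and infinitely many
resources separately, and then substitutes both answers into a
finite-resource formula imported from an earlier paper. We prove their
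theorem in full from a single recursion, with nothing imported. Each
resource added at the front of the scan multiplies the gap between the OP
and the mean accepted confidence by the rejection probability. The three
assertions of the theorem are the initial value, the limit and the solution
of this recursion. The same recursion gives their criterion for a predictor
to be useful. We also prove their remaining theorem, on post-processing,
for nondecreasing recalibration maps, and show that it fails for general
maps.
\end{abstract}

\section{Introduction}
\IEEEPARstart{W}{hat} does one more resource buy a user who selects channels
with a machine learning (ML) outage predictor? The answer is easiest to see
when the new resource is examined first. If the predictor accepts it, the
user bears the risk of an accepted resource. If the predictor rejects it,
the user faces exactly the old system.

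Suppose, for instance, that the predictor accepts half of all resources, and
that the outage confidences it reports for those resources average $0.01$.
If it is \emph{calibrated}, meaning that its confidences are true outage
frequencies, then an accepted resource fails with probability $0.01$. Each
added resource therefore halves the distance between the system's outage
probability (OP) and $0.01$. This paper shows that this observation is a
complete proof of the main theorem of Raina \emph{et al.}
\cite[Theorem~1]{raina}.

\subsection{Related Work}
\subsubsection{ML-assisted Resource Allocation}
Simmons, Simmons and Yacoub introduced the system studied here. They
expressed its OP as a mixture of the single-resource OP and the
infinite-resource OP, and identified the latter as a conditional
probability \cite[Theorem~1]{simmons}. Raina \emph{et al.}~\cite{raina}
built on that result to treat calibrated predictors. Theirs is the closest
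work, and it contains the only earlier proof of the theorem that we know.
Molaei \emph{et al.}~\cite{molaei} later studied users who need several
resources at once, under a different allocation rule.

\subsubsection{Sequential Selection}
Conditioning on whether the first item is accepted is a classical device.
It gives the recursion in Moser's treatment of Cayley's stopping problem
\cite{moser}, \cite[Ch.~2]{ferguson}. We borrow this device and apply it
with a fixed threshold, for which the recursion is affine.

\subsubsection{Calibration and Thresholds}
Selection based only on a calibrated score preserves calibration; see
Somani \emph{et al.}~\cite[Sec.~3]{somani}. That fact concerns the selected
score and does not itself determine how the OP depends on the number of
resources. It is also known that nondecreasing recalibration creates no new
threshold rules, up to ties \cite[Prop.~4.2]{charpentier}. This idea, which
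is implicit in~\cite{raina}, underlies Theorem~\ref{thm:post} below.

\subsection{Contributions}
The main statement is due to~\cite{raina}, and the technique is classical.
Our contributions are the following.
\begin{enumerate}
\item We prove all of \cite[Theorem~1]{raina} directly from the definitions,
by one recursion. This replaces both the three-part argument
of~\cite{raina} and the theorem of~\cite{simmons} on which it rests.
\item We show that the post-processing result \cite[Theorem~2]{raina} needs
an additional hypothesis, and prove it for nondecreasing maps.
\item We obtain the usefulness criterion \cite[Theorem~3]{raina} from the
same recursion, as an exact formula for the gain in OP.
\end{enumerate}
The proof of the main theorem does not depend on the last two items.

Section~\ref{sec:model} sets up the model and Section~\ref{sec:main} states
the results. Section~\ref{sec:demo} compares the two proofs and solves an
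example. Section~\ref{sec:end} concludes, and the Appendix contains the
proofs.

\section{System Model}\label{sec:model}
We use the model of \cite{raina,simmons}.

\subsection{Resources and Outages}
Resource $j$ has a channel process $h_j(t)\in\mathbb{C}$. These processes
are independent and identically distributed (i.i.d.) across $j$. At a fixed
decision time $t$, and with signal-to-noise ratio $\mathtt{SNR}$, the
capacity of resource $j$ over the next $l$ samples is
\begin{equation}
C_j=\sum_{i=1}^{l}\log_2\bigl(1+\mathtt{SNR}\,|h_j(t+i)|^2\bigr).
\end{equation}
Given a required rate $\gamma_{th}$, let $Y_j=\one\{C_j<\gamma_{th}\}$ be the
outage indicator. The single-resource OP is $P=\E[Y_j]$.

\subsection{Prediction and Calibration}
A fixed predictor maps the latest $k$ samples of resource $j$ to a
confidence $Q_j\in[0,1]$. A recalibration map $r:[0,1]\to[0,1]$, fitted
beforehand and then held fixed, gives $Q^c_j=r(Q_j)$. We write $Q^\star$ for
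either score. The pairs $(Q^\star_j,Y_j)$ are i.i.d., and the proofs use no
other property of the channel. We omit $j$ for a generic pair.

The confidence distribution and the accuracy-confidence function of the
score in use are
\begin{equation}
F(q)=\PP[Q^\star\le q],\qquad A(q)=\E[Y\mid Q^\star=q].
\end{equation}
The score $Q^c$ is \emph{perfectly calibrated} if
\begin{equation}
\E[Y\mid Q^c]=Q^c\quad\text{almost surely}.\label{eq:cal}
\end{equation}
By the definition of conditional expectation, \eqref{eq:cal} says that $Y$
and $Q^c$ have the same integral over every event determined by $Q^c$.

\subsection{The Greedy Scan}
Fix a threshold $\qth\in[0,1]$ and a resource set
$\mathcal{R}=\{1,\dots,n\}$, so that $n=|\mathcal{R}|\ge1$. The user selects
the first index $j'$ with $Q^\star_{j'}\le\qth$, and selects $j'=n$ if there
is none. The system OP and its infinite-resource limit are
\begin{equation}
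P^\star_n=\E[Y_{j'}],\qquad P^\star_\infty=\lim_{n\to\infty}P^\star_n .
\end{equation}
The existence of the limit is part of what we prove. We write $P_n$ when
the score is $Q$ and $P^c_n$ when it is $Q^c$, and display the threshold only
when it varies. A predictor is \emph{useful} if $P^\star_n<P$.

\section{On the Outage Probability under Calibration}\label{sec:main}
\subsection{Main Results}
The main theorem expresses the OP of a calibrated system through the
distribution of the confidence alone.

\begin{thm}[{\cite[Theorem~1]{raina}}]\label{thm:main}
Let $Q^c$ be perfectly calibrated, and let $F(\qth)>0$. Then
\begin{align}
P&=\E[Q^c],\label{eq:one}\\
P^c_\infty&=\E[Q^c\mid Q^c\le\qth],\label{eq:inf}
\end{align}
and, for every $n\ge1$,
\begin{align}
P^c_n={}&\E[Q^c]\,(1-F(\qth))^{n-1}\notag\\
&+\E[Q^c\mid Q^c\le\qth]\bigl(1-(1-F(\qth))^{n-1}\bigr).\label{eq:fin}
\end{align}
\end{thm}
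\begin{IEEEproof}
See Appendix~\ref{app:main}.
\end{IEEEproof}

The condition $F(\qth)>0$ is implicit in~\cite{raina}, since the conditional
mean is otherwise undefined. When $F(\qth)=0$, the last resource is almost
surely selected, so $P^c_n=P=\E[Q^c]$. This is \eqref{eq:fin} with its term
of weight zero omitted. The score need not have a density, and it may have
an atom at the threshold.

Because $\E[Q^c\mid Q^c\le\qth]\le\qth$, the design bounds
of~\cite{raina} follow at once.

\begin{corollary}[{\cite[Corollary~1]{raina}}]
In the setting of Theorem~\ref{thm:main}, $P^c_\infty\le\qth$ and
\begin{equation}
P^c_n\le\qth+\bigl(\E[Q^c]-\qth\bigr)(1-F(\qth))^{n-1}.
\end{equation}
\end{corollary}

\subsection{Companion Results}
The other two theorems of~\cite{raina} do not assume perfect calibration.
The first asks whether post-processing can lower the best achievable OP.

\begin{thm}\label{thm:post}
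If $r$ is nondecreasing, then for every $n\ge1$,
\begin{equation}
\inf_{\qth\in[0,1]}P^c_n(\qth)\ \ge\ \inf_{\qth\in[0,1]}P_n(\qth).
\label{eq:post}
\end{equation}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:post}.
\end{IEEEproof}

This covers isotonic regression, and Platt scaling with a nonnegative slope.
In \cite[Theorem~2]{raina} the inequality is stated, with minima, for an
arbitrary map $r$. Section~\ref{sec:example} shows that it is false in that
generality.

The last result determines when a predictor is useful.

\begin{thm}[{cf.\ \cite[Theorem~3]{raina}}]\label{thm:useful}
Suppose that $F=F(\qth)$ lies in $(0,1)$, and put
\begin{align*}
a&=\E[A(Q^\star)\mid Q^\star\le\qth],\\
b&=\E[A(Q^\star)\mid Q^\star>\qth].
\end{align*}
Then $P-a=(1-F)(b-a)$ and
\begin{equation}
P-P^\star_n=\bigl(1-(1-F)^{n-1}\bigr)(P-a).\label{eq:gain}
\end{equation}
Hence, for $n\ge2$, usefulness is equivalent to each of $a<P$ and $a<b$.
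If $a=b$, then $P^\star_n=P$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{app:useful}.
\end{IEEEproof}

The condition on $F$ only ensures that $a$ and $b$ are defined. The
condition $n\ge2$ is necessary, because $P^\star_1=P$.

\section{Comparison and Demonstration}\label{sec:demo}
\subsection{Comparison with the Earlier Proof}
The derivation of Theorem~\ref{thm:main} in~\cite{raina} has five
ingredients:
\begin{enumerate}
\item the mixture formula for $P^\star_n$ \cite[eq.~(13)]{simmons};
\item the identity $P^\star_\infty=\PP[Y=1\mid Q^\star\le\qth]$
\cite[eq.~(15)]{simmons};
\item a computation of $P$ through the function $A$;
\item a second such computation for $P^\star_\infty$;
\item the substitution of these two values into the mixture.
\end{enumerate}
Only the last three are carried out in~\cite{raina}. All the analysis of the
scan lies in the first two, whose proofs are deferred to an appendix
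of~\cite{simmons}. We have not examined that appendix and make no claim about
its method. Even with it left out of the count, the earlier argument is
longer than the complete proof in Appendix~\ref{app:main}.

In the present proof, the third and fourth ingredients become direct uses
of the definition~\eqref{eq:cal}, and one recursion replaces the other three.
Two choices make this possible. Adding the new resource at the front leaves
the fallback resource unchanged, so the fallback rule enters only through
the initial value. Measuring the OP from the mean accepted confidence turns
the recursion into multiplication by a constant. The proof therefore needs
no distribution for the selected index, no summation, and no separate
analysis of the infinite system.

\subsection{A Two-State Channel}\label{sec:example}
Let each $h_j(t)$ be a stationary Markov chain on $\{0,1\}$ that keeps its
state with probability $3/4$. Take $k=l=1$, $\mathtt{SNR}=1$ and
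$\gamma_{th}=1/2$. An outage occurs exactly when $h_j(t+1)=0$, so $P=1/2$.

Let $Q_j=1/4$ if $h_j(t)=0$, and $Q_j=3/4$ otherwise. This predictor ranks
the two states in the wrong order: $\E[Y\mid Q]=1-Q$. The map $r(q)=1-q$
makes it perfectly calibrated. At threshold $1/2$, the score $Q^c$ accepts
half of the resources, each with confidence $1/4$. Theorem~\ref{thm:main}
gives
\begin{equation}
P^c_n(1/2)=\tfrac14+2^{-n-1}.\label{eq:example}
\end{equation}

Now use the original score $Q$. A threshold outside $[1/4,3/4)$ accepts
every resource or none, and gives $P_n=1/2$. A threshold inside that
interval has $F=1/2$ and $a=3/4$, so \eqref{eq:gain} gives
$P_n=\frac34-2^{-n-1}\ge\frac12$. Consequently, for every $n\ge2$,
\begin{equation}
\min_{\qth}P^c_n(\qth)\le\tfrac38<\tfrac12=\min_{\qth}P_n(\qth).
\end{equation}
Thus \eqref{eq:post} can fail when $r$ is not nondecreasing. The map need not
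be learned exactly: any $r$ with $r(3/4)<r(1/4)$ attains the value
in~\eqref{eq:example} at threshold $r(3/4)$. There is no conflict with the
data processing inequality. The map adds no information, but it reorders the
scores so that a threshold can exploit the information they already hold.

\section{Conclusion}\label{sec:end}
Under perfect calibration, the OP of the greedy scan starts at the mean
confidence. Each added resource moves it a fraction $F(\qth)$ of the way to
the mean accepted confidence. This one step proves the single-resource,
finite-resource and infinite-resource formulas of~\cite{raina} together.
Without calibration, the same step decides whether a predictor is useful.
The step relies on the resources being i.i.d., and correlated resources
would require a different argument.

\appendices
\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Write $F=F(\qth)$ and $\mu=\E[Q^c\mid Q^c\le\qth]$. A lone resource is always
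selected, so $P^c_1=P=\E[Y]=\E[Q^c]$ by~\eqref{eq:cal}. This
is~\eqref{eq:one}.

With $n+1$ resources, the user keeps resource $1$ if $Q^c_1\le\qth$.
Otherwise the user runs the $n$-resource scan on resources $2,\dots,n+1$,
which are independent of resource~$1$. Hence
\begin{align}
P^c_{n+1}&=\E\bigl[Y_1\one\{Q^c_1\le\qth\}\bigr]+(1-F)P^c_n\notag\\
&=F\mu+(1-F)P^c_n,\label{eq:rec}
\end{align}
where \eqref{eq:cal} lets us replace $Y_1$ by $Q^c_1$. Subtracting $\mu$ shows
that each step multiplies $P^c_n-\mu$ by $1-F$, so
\begin{equation}
P^c_n-\mu=(1-F)^{n-1}\bigl(\E[Q^c]-\mu\bigr).
\end{equation}
This is~\eqref{eq:fin}. Since $F>0$, letting $n\to\infty$
gives~\eqref{eq:inf}.\hfill$\blacksquare$

\medskip
\emph{Remark.} We defined $P^c_\infty$ as a limit, following
\cite[eq.~(12)]{simmons}. The other natural definitions give the same value.
The first term in \eqref{eq:rec}, divided by $F$, shows that
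$\PP[Y=1\mid Q^c\le\qth]=\mu$. A scan of an infinite list stops almost surely,
and by the same first step its OP $p$ satisfies $p=F\mu+(1-F)p$, so $p=\mu$.

\section{Proof of Theorem~\ref{thm:post}}\label{app:post}
Fix $\qth$. Since $r$ is nondecreasing, the set $\{q:r(q)\le\qth\}$ is empty,
or is $[0,s]$, or is $[0,s)$ with $s>0$. In the first case
$P^c_n(\qth)=P=P_n(1)$. In the second, $P^c_n(\qth)=P_n(s)$.

In the third case, take $s_m\in[0,s)$ with $s_m\uparrow s$. For each
realization of the $n$ scores and all large $m$, thresholding $Q$ at $s_m$
selects the same resource as thresholding $Q^c$ at $\qth$. Bounded
convergence gives $P^c_n(\qth)=\lim_m P_n(s_m)$. In every case
$P^c_n(\qth)$ is at least the right side
of~\eqref{eq:post}.\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:useful}}\label{app:useful}
By the definition of $A$, we have $\E[Y\one\{Q^\star\le\qth\}]=Fa$ and
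$P=Fa+(1-F)b$. The second identity gives $P-a=(1-F)(b-a)$.

The first line of~\eqref{eq:rec} does not use calibration. Thus
$P^\star_{n+1}=Fa+(1-F)P^\star_n$ with $P^\star_1=P$, and
\begin{equation}
P^\star_n-a=(1-F)^{n-1}(P-a).
\end{equation}
Subtracting this from $P-a$ gives~\eqref{eq:gain}. For $n\ge2$, both $1-F$
and $1-(1-F)^{n-1}$ are positive. Hence $P-P^\star_n$, $P-a$ and $b-a$ are
all positive, all zero, or all negative.\hfill$\blacksquare$

\end{document}
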